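# A Sharp Tail Threshold for a Distributed Observer with Renewal Agent Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projection-averaging distributed observer of Do and Lee when its $N$ agents are activated by independent aperiodic renewal clocks. The network is uniformly stochastically strongly connected given the clocks. Small step sizes yield almost sure convergence for every jointly detectable plant if and only if all waiting times have finite mean. If only polynomially growing discretized plants are considered, and the waiting times follow power laws with tail exponents $\beta_i\in(0,1]$, the exact condition is $\delta:=1-\sum_i(1-\beta_i)>0$. The errors then decay as $\exp(-k^{\delta-o(1)})$, and the exponent $\delta$ is optimal. For $\delta\le0$, we construct a six-dimensional plant whose estimation errors diverge almost surely at every step size, on every fixed strongly connected graph.

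## I. Introduction

Consider a linear time-invariant system $\dot x=Ax$ in $\mathbb R^n$ and its digital implementation

$$x[k+1]=\Phi_\alpha x[k],\qquad y_i[k]=C_ix[k],\qquad i\in\mathcal N:=\{1,\dots,N\},$$

where $N\ge2$ and $\alpha>0$ is the step size. We allow both the forward-Euler matrix $\Phi_\alpha=I_n+\alpha A$ and the exact matrix $\Phi_\alpha=e^{\alpha A}$. Agent $i$ must estimate $x[k]$ from $y_i$ and the messages it receives.

In the observer of Do and Lee [1], each agent buffers incoming estimates and merges them with its own at random activation times. They prove almost sure exponential convergence for small $\alpha$, with no commutativity requirement on $A$ and the local projectors. Their activation probabilities are bounded away from zero, so the waiting times have geometric tails. They propose renewal activations as future work. We carry out this extension and locate the point at which no step size works.

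### A. Motivating Example

Suppose that an agent merges estimates only when its processor is idle. In each step, the processor receives a Poisson number of jobs with mean $\rho\le1$ and serves one job if any is present. The idle steps form a renewal process with the Borel waiting-time law

$$\mathbb P(\tau=t)=e^{-\rho t}(\rho t)^{t-1}/t!.$$

The mean is finite for $\rho<1$. At full load $\rho=1$, the agent is still activated infinitely often, but $\mathbb P(\tau=t)\sim(2\pi)^{-1/2}t^{-3/2}$.

Let such agents track a target moving at constant velocity. By our results, one fully loaded agent is tolerated if $\alpha$ is small. Two fully loaded agents can make every error diverge for every $\alpha$, even on a complete graph whose links never fail.

### B. Distributed Observers and Renewal Clocks

Projection-averaging appears in distributed equation solvers [2] and in the hybrid observer of [3]. Koo, Lee, and Shim [4] characterize the stability of a related continuous-time observer whose projectors commute with $A$. The observer of [5] tolerates growing communication gaps by tracking the age of information; our negative results do not apply to such designs. Consensus with vanishing activation probabilities is studied in [6]. Its updates are nonexpansive, so rare activations cannot cause unbounded errors.

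The closest probabilistic work is that of Fontes, Gomes, and Sanchis [7], on a contact process whose $N$ sites recover at renewal times with tail exponent $\beta\in(1/2,1)$. They prove survival with positive probability for $N>1/(1-\beta)$, and extinction for $N<2+(2\beta-1)/[(1-\beta)(2-\beta)]$. We borrow their mechanism of passing an infection between overlapping long waiting periods. The number $\delta$ is the classical index of an intersection of independent renewal sets; see [8].

An estimation error differs from an infection in having a magnitude, which each transfer may reduce or amplify. This raises the question: *for which renewal clocks does a small step size still stabilize the observer of [1]?*

### C. Main Contribution

For arbitrary jointly detectable plants, the answer is finiteness of the means (Theorem 1). The main result concerns polynomially growing plants and power-law clocks. Convergence holds for all such plants when $\delta>0$ (Theorem 2). An explicit plant diverges when $\delta\le0$, including the critical value (Theorem 3). The same plant shows that the rate exponent in Theorem 2 cannot be improved.

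For a common exponent $\beta$, the condition reads $N(1-\beta)<1$. Thus $\beta=3/4$ suffices for three agents but not for four. We also show that commutativity does not restore convergence for all polynomially growing plants when $\delta<0$ (Proposition 1).

Section II states the results. Section III proves Theorems 1 and 2. Section IV proves Theorem 3 and discusses commutativity, and Section V concludes.

*Notation:* Times are integers, $\|\cdot\|$ is the Euclidean or induced norm, and $x^+:=\max\{x,0\}$. The letters $c$ and $C$ denote positive constants that do not depend on time and may change from line to line.

## II. Distributed Observer with Renewal Activations

Let $P_i$ be the orthogonal projector onto the unobservable subspace $\bar{\mathcal O}_i$ of $(C_i,A)$, and let $Q_i:=I_n-P_i$. Choose a gain $L_i$ with range in $\bar{\mathcal O}_i^\perp$ such that $Q_i(A-L_iC_i)$ is Hurwitz on $\bar{\mathcal O}_i^\perp$.

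Agent $i$ keeps an estimate $\hat x_i$ and an initially empty buffer. Step $k$ leads from time $k$ to time $k+1$ and uses a directed graph $\mathcal G[k]$ without self-loops. It has three stages.

1. *Propagation.* Replace $\hat x_i$ by $\Phi_\alpha\hat x_i+\alpha L_i(y_i[k]-C_i\hat x_i)$, and multiply every buffered copy by $\Phi_\alpha$.
2. *Refresh.* For each link $j\to i$, agent $i$ stores a copy of the propagated $\hat x_j$, overwriting any older copy from $j$.
3. *Projection-averaging.* If agent $i$ is activated, it computes the mean $\bar x_i$ of $\hat x_i$ and its copies, replaces $\hat x_i$ by $Q_i\hat x_i+P_i\bar x_i$, and empties its buffer.

With the forward-Euler matrix, this is exactly the observer of [1]. Write $e_i[k]:=\hat x_i[k]-x[k]$. Initial conditions are deterministic.

**Assumption 1.** The pair $([C_1^\top,\dots,C_N^\top]^\top,A)$ is detectable.

**Assumption 2.** Agent $i$ is activated in step $k$ if and only if $k+1$ belongs to

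$$\mathcal R_i:=\{0,\ \tau_{i,1},\ \tau_{i,1}+\tau_{i,2},\ \dots\}.$$

All $\tau_{i,l}$ are independent. Each $\tau_{i,l}$ has the law of $\tau_i:=\tau_{i,1}$, a positive integer-valued variable whose support has greatest common divisor one.

We call the elements of $\mathcal R_i$ the *epochs* of agent $i$, and set $u_i(t):=\mathbb P(t\in\mathcal R_i)$. Given $B\ge1$, *block* $m$ consists of steps $mB,\dots,(m+1)B-1$. It is *connected* if the union of its graphs is strongly connected.

**Assumption 3.** There are $B\ge1$ and $q>0$ such that, for every $m$, almost surely,

$$\mathbb P\big(\text{block }m\text{ is connected}\ \big|\ \mathcal R_1,\dots,\mathcal R_N,\ \mathcal G[0],\dots,\mathcal G[mB-1]\big)\ge q.$$

This is the uniform stochastic strong connectivity (USSC) of [1] with the clocks added to the conditioning, which replaces the conditional independence assumed there. It holds, for example, for any USSC process that is independent of the clocks.

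**Theorem 1.** *Let Assumptions 2 and 3 hold.*

1. *If Assumption 1 holds and $\mathbb E\tau_i<\infty$ for all $i$, there is $\bar\alpha>0$ such that, for every $\alpha\in(0,\bar\alpha)$ and every initial condition, all errors converge to zero exponentially, almost surely.*
2. *If $\mathbb E\tau_i=\infty$ for some $i$, there are a jointly observable scalar plant and an initial condition for which $|e_i[k]|\to\infty$ almost surely, for every $\alpha>0$.*

The plant in part 2 grows exponentially. To go beyond finite means, we introduce two more assumptions.

**Assumption 4.** For each $i$, either $\mathbb P(\tau_i=t)\sim c_it^{-1-\beta_i}$ with $c_i>0$ and $\beta_i\in(0,1]$, or $\mathbb E\tau_i<\infty$, in which case we set $\beta_i:=1$.

Define

$$\delta:=1-\sum_{i\in\mathcal N}(1-\beta_i).$$

The classical renewal theorem and its infinite-mean versions [9], [10], collected in [8, Sec. 2.1], give

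$$u_i(t)\sim\begin{cases}1/\mathbb E\tau_i,&\mathbb E\tau_i<\infty,\\ c/\log t,&\beta_i=1,\ \mathbb E\tau_i=\infty,\\ c\,t^{\beta_i-1},&\beta_i<1.\end{cases}\tag{1}$$

**Assumption 5.** No eigenvalue of $A$ has positive real part. In the forward-Euler case, no nonzero eigenvalue lies on the imaginary axis either.

This covers integrator chains. It implies that, for some $a_0>0$,

$$\|\Phi_\alpha^t\|\le(t+2)^C\qquad\text{for all }t\ge0,\ \alpha\in[0,a_0].\tag{2}$$

In the exact case this follows from the Jordan form. In the Euler case, split $A$ into a nilpotent block and a Hurwitz block, and use a Lyapunov norm on the latter.

**Theorem 2.** *Let Assumptions 1–5 hold with $\delta>0$. There is $\bar\alpha>0$ such that, for every $\alpha\in(0,\bar\alpha)$, every initial condition, and every $p\in(0,\delta)$, almost surely*

$$\max_i\|e_i[k]\|\le\exp(-k^p)\qquad\text{for all large }k.$$

The matching example is a particle in $\mathbb R^3$ with drag coefficient $\mu$:

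$$A=\begin{bmatrix}0&I_3\\0&-\mu I_3\end{bmatrix},\qquad0\le\mu\le\frac{\kappa^N}{3},\qquad\kappa:=\frac1{12N^3}.\tag{3}$$

With $\theta_i:=\pi i/(2N)$, define the column vectors

$$\mathbf a_i:=\frac{(\cos\theta_i,\sin\theta_i,1)}{\sqrt2},\qquad\mathbf b_i:=\frac{(-\cos\theta_i,-\sin\theta_i,1)}{\sqrt2},$$

$$f_i:=(\mathbf a_i,0),\qquad g_i:=(\mathbf b_i,\ \mathbf a_i-\mu\mathbf b_i).$$

Let $C_i$ be any matrix with kernel $\operatorname{span}\{f_i,g_i\}$. Since $Af_i=0$ and $Ag_i=f_i-\mu g_i$, this kernel equals $\bar{\mathcal O}_i$.

The vectors $\mathbf a_i-\mu\mathbf b_i$ are pairwise nonparallel, and so are the $\mathbf a_i$. Comparing velocity components and then position components gives $\bar{\mathcal O}_i\cap\bar{\mathcal O}_j=\{0\}$ for $i\ne j$. Thus any two agents are jointly observable, and Assumptions 1 and 5 hold.

Let $\tau_{(1)}\le\dots\le\tau_{(N)}$ be the order statistics of $\tau_1,\dots,\tau_N$.

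**Theorem 3.** *Consider this plant under Assumption 2, on any fixed strongly connected graph, with any gains $L_i$ and with $e_i[0]=g_i$ for all $i$. Let $\alpha>0$, with $\alpha\mu\le1$ in the Euler case.*

1. *If*
$$\mathbb E[\tau_{(1)}\tau_{(2)}\cdots\tau_{(N-1)}]=\infty,\tag{4}$$
*then $\|e_i[k]\|\to\infty$ almost surely for every $i$. Under Assumption 4, condition (4) holds whenever $\delta\le0$.*
2. *If Assumption 4 holds and $p>\delta>0$, then almost surely $\min_i\|e_i[k]\|\ge\exp(-k^p)$ for all large $k$.*

For $\mu=0$, the two discretizations coincide and $\alpha$ is unrestricted. For $\mu>0$, the plant is Lyapunov stable: the particle comes to rest, yet under (4) every estimate escapes to infinity.

The initial condition in part 1 is not special. For each realization, the initial errors with bounded trajectories form a subspace, and this subspace is almost surely proper. By Fubini's theorem, Lebesgue-almost every initial error has an almost surely unbounded trajectory.

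## III. Proof of Theorems 1 and 2

### A. Error Dynamics: Reduction

Let $\mathcal S:=\bigcap_i\bar{\mathcal O}_i$, and let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. Put

$$U_i:=\bar{\mathcal O}_i\cap\mathcal S^\perp,\qquad F:=\Pi\Phi_\alpha|_{\mathcal S^\perp}.$$

Then $\Pi P_i=P_i\Pi$, $FU_i\subseteq U_i$, $F^t=\Pi\Phi_\alpha^t|_{\mathcal S^\perp}$, and $\bigcap_iU_i=\{0\}$.

We define a homogeneous system for every nonempty $\mathcal I\subseteq\mathcal N$. An *$\mathcal I$-configuration* assigns to each $i\in\mathcal I$ a vector $z_i\in U_i$ and a buffer with at most one vector of $\mathcal S^\perp$ for each $j\ne i$. Its norm is the largest norm of these vectors. One step of the *$\mathcal I$-dynamics* is as follows.

1. Multiply all vectors by $F$.
2. For each link $j\to i$ with $i\in\mathcal I$, store $z_j$ if $j\in\mathcal I$, and store the zero vector otherwise.
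3. Each activated $i\in\mathcal I$ replaces $z_i$ by $P_i$ times the mean of $z_i$ and its copies, and empties its buffer.

Stored zero vectors count in the mean. The last two stages do not increase the norm. Denote step $k$ of the $\mathcal N$-dynamics by $\mathcal T_k$.

Let $\xi[k]$ be the $\mathcal N$-configuration with $z_i=\Pi P_ie_i[k]$, whose buffers hold the errors of the actual copies multiplied by $\Pi$. The following reduction adapts [1, Sec. III].

**Lemma 1.** *Under Assumption 1, for every sufficiently small $\alpha>0$ there are $\gamma,\lambda\in(0,1)$ such that*

$$\xi[k+1]=\mathcal T_k\xi[k]+d[k],\qquad\|d[k]\|\le C\gamma^k,\tag{5}$$

$$\max_i\|e_i[k]\|\le C\sum_{s=0}^k\lambda^{k-s}\big(\|\xi[s]\|+\gamma^s\big).\tag{6}$$

*Proof.* See Appendix I. ∎

Splitting (6) at $s=k/2$ shows that an eventual bound $\exp(-ck^p)$ on $\|\xi[k]\|$, with $0<p\le1$, passes to the errors with a smaller $c$.

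### B. Error Dynamics: Gain over a Cycle

Replace $B$ by a multiple for which all $u_i(B)>0$. This is possible by aperiodicity and preserves Assumption 3.

Let $q_m\ge q$ be the conditional probability in that assumption. Using auxiliary randomness, *mark* block $m$ with probability $q/q_m$ if it is connected. Given the clocks and all earlier links and marks, each block is marked with probability exactly $q$. Hence the marks are i.i.d. and independent of the clocks.

A link sequence for steps $s,\dots,t-1$ is *admissible* if every marked block contained in these steps is connected. For $a\ge0$, let $\Gamma_{\mathcal I}^a(s,t)$ be the logarithm of the largest norm that the $\mathcal I$-dynamics can reach at time $t$. The maximum is over all $\alpha\in[0,a]$, all admissible link sequences, and all configurations of norm at most one at time $s$.

This quantity depends only on the marks and the epochs of $\mathcal I$ in $[s,t]$. It satisfies

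$$\Gamma^a_{\mathcal I}(s,t)\le\Gamma^a_{\mathcal I}(s,r)+\Gamma^a_{\mathcal I}(r,t)\quad(s\le r\le t),\qquad\Gamma^a_{\mathcal I}(s,t)\le a\|A\|(t-s).\tag{7}$$

There are finitely many link sequences and buffer patterns on $[s,t]$, so $\Gamma^a_{\mathcal I}(s,t)\downarrow\Gamma^0_{\mathcal I}(s,t)$ as $a\downarrow0$. We omit $a$ and $\mathcal I$ when they are clear.

A *regeneration time* of $\mathcal I$ is a multiple of $K:=NB$ that is an epoch of every agent in $\mathcal I$. List these times as $0=\sigma_0<\sigma_1<\cdots$. If $\sigma_1<\infty$ almost surely, the *cycles* $[\sigma_{m-1},\sigma_m]$, with their epochs and marks, are i.i.d. up to translation. Define

$$X_m:=\max\{-1,\Gamma(\sigma_{m-1},\sigma_m)\},\qquad S_m:=X_1+\dots+X_m.$$

**Lemma 2.** *If $\sigma_1<\infty$ almost surely and $\mathbb EX_1<\infty$ for some $a>0$, then $\mathbb EX_1<0$ for all sufficiently small $a>0$.*

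*Proof.* See Appendix II. ∎

To control transients, put

$$M_{\mathcal I}(T):=\max_{0\le s\le t\le T}\Gamma_{\mathcal I}(s,t)^+,\qquad M_\emptyset:=0.$$

Let $H_{\mathcal I}(T)$ be the same maximum restricted to intervals with no regeneration time in their interior. By (7),

$$M(T)\le2H(T)+\max_{0\le l\le m\le T}(S_m-S_l).\tag{8}$$

Now take $\mathcal I=\mathcal N$, suppose that $\mathbb EX_1=-\eta<0$, and let $\alpha\le a$ be small enough for Lemma 1. The actual links are admissible, so (5) gives

$$\|\xi[k]\|\le C\sum_{s=0}^k\gamma^se^{\Gamma(s,k)}.$$

Let $\nu=\nu(k)$ be the number of regeneration times in $(0,k]$. If $s\le\nu/2$, the first regeneration time $\sigma_l\ge s$ has $l\le\nu/2$. By the strong law of large numbers, uniformly in such $s$,

$$\Gamma(s,k)\le2M(k)+S_\nu-S_l\le2M(k)-\eta\nu/2+o(\nu).$$

If $s>\nu/2$, then $\gamma^se^{\Gamma(s,k)}\le\gamma^{\nu/2}e^{M(k)}$. Hence, almost surely for large $k$,

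$$\|\xi[k]\|\le C(k+1)\exp\big(2M_{\mathcal N}(k)-c\,\nu(k)\big).\tag{9}$$

### C. Finite Means

Let all $\mathbb E\tau_i$ be finite, and take $\mathcal I=\mathcal N$. The probability that $mK$ is a regeneration time is $\prod_iu_i(mK)$, which has a positive limit. The elementary renewal theorem therefore gives $\mathbb E\sigma_1<\infty$. By (7), $X_1$ is integrable, and Lemma 2 provides $a>0$ with $\mathbb EX_1<0$.

Almost surely,

$$H(k)\le a\|A\|\max_{m\le k+1}(\sigma_m-\sigma_{m-1})=o(k).$$

The last term of (8) is also $o(k)$ by the strong law. Since $\nu(k)\sim k/\mathbb E\sigma_1$, estimate (9) proves part 1 of Theorem 1.

For part 2, take $A=1$, $C_i=0$, and $e_i[0]=1$. For $j\ne i$, take $C_j=1$ and $e_j[0]=0$. Then $e_j\equiv0$ for $j\ne i$, and on any network

$$e_i[k]\ge(1+\alpha)^kN^{-|\mathcal R_i\cap(0,k]|}.$$

An infinite mean gives $|\mathcal R_i\cap(0,k]|=o(k)$ almost surely, so $e_i[k]\to\infty$. ∎

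### D. Power-Law Tails

We now work under the assumptions of Theorem 2. Cycles may have infinite mean length, so (7) no longer makes $X_1$ integrable. Nor does (2) bound the gain of a cycle directly, because projections are interleaved with the powers of $\Phi_\alpha$. Instead, we cut each cycle into a few pieces on which some agent is inactive, and use induction on $|\mathcal I|$.

**Lemma 3.** *Let $a\le a_0$ and $0\le s<t\le T$. If $i\in\mathcal I$ has no epoch in $(s,t)$, then*

$$\Gamma_{\mathcal I}(s,t)\le M_{\mathcal I\setminus\{i\}}(T)+C\log(T+2).$$

*Proof.* See Appendix III. ∎

Call $[s,t]$ a *piece* if some agent of $\mathcal I$ has no epoch in $(s,t)$. Let $n_{\mathcal I}(T)$ be the least number of pieces that suffices to subdivide any interval in $[0,T]$ with no regeneration time in its interior.

Call nonnegative random variables $Y(T)$ *negligible* if $\mathbb P(Y(T)>T^\varepsilon)=O(T^{-r})$ for all $\varepsilon,r>0$. Finite sums and products of negligible families are negligible. By the Borel–Cantelli lemma, a negligible family is almost surely $O(T^\varepsilon)$ for every $\varepsilon>0$.

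**Lemma 4.** *For every nonempty $\mathcal I$, we have $\mathbb P(\sigma_1>T)\le T^{-\delta+o(1)}$, and $n_{\mathcal I}$ is negligible.*

*Proof.* See Appendix IV. ∎

We claim that for every nonempty $\mathcal I$ and all sufficiently small $a>0$, $\mathbb EX_1<0$ and $M_{\mathcal I}$ is negligible.

By induction, starting from $M_\emptyset=0$, choose $a\le a_0$ such that $M_{\mathcal I\setminus\{i\}}$ is negligible for each $i\in\mathcal I$. Lemma 3 and (7) give

$$H_{\mathcal I}(T)\le n_{\mathcal I}(T)\Big(\max_{i\in\mathcal I}M_{\mathcal I\setminus\{i\}}(T)+C\log(T+2)\Big).$$

Thus $H_{\mathcal I}$ is negligible by Lemma 4. For every $\varepsilon>0$,

$$\mathbb P(X_1>T^\varepsilon)\le\mathbb P(\sigma_1>T)+\mathbb P(H_{\mathcal I}(T)>T^\varepsilon)=O(T^{-\delta/2}).$$

Since $\varepsilon$ is arbitrary, $X_1$ has all moments. Decreasing $a$ preserves these properties and, by Lemma 2, makes $\mathbb EX_1<0$.

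If a random walk has negative mean and $\mathbb E(X_1^+)^{r+1}<\infty$, its supremum has a finite $r$th moment [11]. Hence the identically distributed variables $\sup_{m\ge l}(S_m-S_l)$ have all moments. Markov's inequality and a union bound over $l\le T$ show that the last term of (8) is negligible. This proves the claim.

Finally, take $\mathcal I=\mathcal N$ and $p\in(0,\delta)$. Lemma 4 gives $\mathbb E\sigma_1^p<\infty$. Since $p<1$, almost surely

$$k^p<\sigma_{\nu(k)+1}^p\le\sum_{m=1}^{\nu(k)+1}(\sigma_m-\sigma_{m-1})^p=O(\nu(k)).$$

Also $M_{\mathcal N}(k)=o(k^p)$. Thus (9) yields $\|\xi[k]\|\le\exp(-ck^p)$ for large $k$. As $p<\delta$ is arbitrary, Theorem 2 follows. ∎

## IV. Proof of Theorem 3

### A. Error Dynamics: Gain of a Transfer

The errors start in $\bar{\mathcal O}_i$ and remain there, so the output injections vanish. Write $e_i[k]=\phi_i[k]f_i+\psi_i[k]g_i$. Direct computation gives $\Phi_\alpha f_i=f_i$ and

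$$\Phi_\alpha^hg_i=w(h)f_i+(1-\mu w(h))g_i.$$

Here $w(h)=\alpha\sum_{r=0}^{h-1}(1-\alpha\mu)^r$ in the Euler case, and $w(h)=\int_0^{\alpha h}e^{-\mu r}dr$ in the exact case. Both coefficients are nonnegative. Their sum

$$G(h):=1+(1-\mu)w(h)$$

is nondecreasing, starts at $1$, and tends to $1/\mu\in(0,\infty]$. By (3), there is an integer $h_0$ with

$$\kappa^NG(h_0)\ge\mathrm e.\tag{10}$$

The step size enters the rest of the proof only through $h_0$.

Let $s_{ij}:=\sin^2((\theta_i-\theta_j)/2)$. For $i\ne j$, it lies in $[1/(4N^2),1/2]$. For all $i,j$,

$$f_i^\top f_j=1-s_{ij},\qquad g_i^\top f_j=s_{ij},\qquad g_i^\top g_j=(2+\mu^2)(1-s_{ij})-2\mu s_{ij}\ge\tfrac12.$$

In particular, $f_i\perp g_i$, $\|f_i\|=1$, and $2\le\|g_i\|^2\le3$. Therefore $P_if_j$ and $P_ig_j$ are nonnegative combinations of $f_i$ and $g_i$. For $j\ne i$, their $g_i$-coefficients are at least $1/(12N^2)=N\kappa$. It follows that all $\phi_i[k]$ and $\psi_i[k]$ are nonnegative.

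For $t\ge1$, define the *ages*

$$D_j(t):=t-\max(\mathcal R_j\cap[0,t)),\qquad D(t):=\max_jD_j(t).$$

At an epoch $t>0$ of agent $i$, the copy from an in-neighbor $j$ has error $\Phi_\alpha^he_j[t-h]$, where $h=D_j(t)$. Its weight in the mean is at least $1/N$. Hence

$$\psi_i[t]\ge\kappa\,G(h)\,\psi_j[t-h],\qquad h=D_j(t).\tag{11}$$

We call the move from $(t,i)$ to $(t-h,j)$ a *transfer* of length $h$. During the wait, a velocity error produces a position error. The next projection converts part of it back into a velocity error.

### B. A Chain of Transfers

Call $(s,j)$ *critical* if $s\ge1$ is an epoch of $j$ and $D_j(s)=D(s)$. Let $W(t)$ count the critical pairs with $s\le t$, and put

$$V(t):=|\{1\le s\le t:\ D(s)<Nh_0\}|.$$

Starting from an epoch $(t,i)$, we construct a chain of transfers back to time zero, in *groups*. At $(s,i')$ with $s>0$, choose $j$ with $D_j(s)=D(s)$. Strong connectivity provides a walk of length between $1$ and $N$ from $i'$ to $j$ along in-neighbors; it is a cycle if $j=i'$. Perform the corresponding transfers, stopping if time zero is reached.

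This group ends no later than time $s-D(s)$. If $D(s)\ge Nh_0$, one of its transfers therefore has length at least $h_0$. By (10), the product of its factors in (11) is then at least $\mathrm e$. Every other group has product at least $\kappa^N$, and there are at most $V(t)$ such groups.

Next, consider one transfer from time $s$ to time $s'$. If $(r,j)$ is critical with $r\in(s',s]$, then $D_j(r)=D(r)\ge r-s'$. Thus $r$ is the first epoch of $j$ after $s'$. Each transfer therefore covers at most $N$ critical pairs, and the chain has at least $W(t)/N^2$ groups. Since $\psi_j[0]=1$ for all $j$,

$$\log\psi_i[t]\ge\frac{W(t)}{N^2}-\Big(1+N\log\frac1\kappa\Big)V(t),\qquad t\in\mathcal R_i.\tag{12}$$

If $t$ is the last epoch of $i$ not exceeding $k$, then

$$\|e_i[k]\|\ge\frac{\phi_i[k]+\psi_i[k]}{\sqrt2}\ge\frac{\psi_i[t]}{\sqrt2}.\tag{13}$$

**Lemma 5.** *Under Assumption 2 and (4), $W(t)/(1+V(t))\to\infty$ almost surely.*

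*Proof.* See Appendix V. ∎

Lemma 5, (12), and (13) prove divergence under (4).

Suppose that Assumption 4 holds with $\delta\le0$. Then $\beta_i<1$ for some $i$, and $\mathbb E\min\{\tau_j,t\}\ge ct^{1-\beta_j}$ for every $j$. Conditioning on $\tau_i$ gives

$$\mathbb E[\tau_{(1)}\cdots\tau_{(N-1)}]\ge\mathbb E\prod_{j\ne i}\min\{\tau_j,\tau_i\}\ge c\sum_t\mathbb P(\tau_i=t)\,t^{\beta_i-\delta}=\infty,$$

because the summands have order $t^{-1-\delta}$. This completes part 1.

If $\delta>0$, independence and (1) give, for large $s$,

$$\mathbb P(D(s)<Nh_0)\le\prod_j\sum_{r=1}^{Nh_0}u_j(s-r)=s^{\delta-1+o(1)}.$$

Hence $\mathbb EV(k)\le k^{\delta+o(1)}$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $V(k)=o(k^p)$ almost surely for every $p>\delta$. Part 2 follows from (12) and (13). ∎

### C. Comparison with the Commutative Case

The amplification in (11) uses $AP_i\ne P_iA$, which is the situation that [1] was designed to cover. When $A$ is diagonalizable, as in (3) with $\mu>0$, a change of coordinates restores commutativity [4, Remark 1]. On the complete graph, this removes the obstruction for bounded plants. Commutativity does not remove it for all polynomially growing plants.

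**Proposition 1.** *Let Assumption 2 hold.*

1. *Suppose that the plant is jointly observable, $AP_i=P_iA$ for all $i$, and every $\mathcal G[k]$ is complete. If $\alpha$ is small enough for Lemma 1 and $\sup_t\|\Phi_\alpha^t\|<\infty$, then all errors tend to zero almost surely.*
2. *Suppose that Assumption 4 holds with $\delta<0$. There is a jointly observable plant, of dimension depending on the clock laws, with $A$ nilpotent and $AP_i=P_iA$ for all $i$, that has the following property. For some initial condition, all errors are almost surely unbounded, for every $\alpha>0$ and every fixed strongly connected graph.*

*Proof.* See Appendix VI. ∎

## V. Conclusion

Under independent aperiodic renewal activations, the guarantee of [1] extends to all jointly detectable plants exactly when the waiting times have finite mean. For power-law clocks, almost sure convergence extends to all polynomially growing jointly detectable plants exactly when $\sum_i(1-\beta_i)<1$. The worst-case decay is then $\exp(-k^{\delta+o(1)})$. Particular plants may tolerate heavier tails. A plant-specific criterion remains open, as does an exact criterion for irregular infinite-mean laws, for which we have only the obstruction (4).

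## Appendix I. Proof of Lemma 1

Projection-averaging does not change $Q_ie_i$, and $\bar{\mathcal O}_i$ is invariant under $\Phi_\alpha-\alpha L_iC_i$. Hence

$$Q_ie_i[k+1]=Q_i(\Phi_\alpha-\alpha L_iC_i)Q_ie_i[k].$$

On $\bar{\mathcal O}_i^\perp$, this map equals $I+\alpha Q_i(A-L_iC_i)+O(\alpha^2)$, which is Schur for small $\alpha$. Thus $\|Q_ie_i[k]\|\le C\gamma^k$ for some $\gamma\in(0,1)$.

After propagation, the error of agent $i$ is $\Phi_\alpha P_ie_i[k]+O(\gamma^k)$. Its images under $\Pi$ and $\Pi P_i$ are both $Fz_i+O(\gamma^k)$. The projected buffer errors are multiplied exactly by $F$. Applying the other two stages gives (5).

By Assumption 1, $A|_{\mathcal S}$ is Hurwitz. For small $\alpha$, choose a norm on $\mathcal S$ in which $\Phi_\alpha|_{\mathcal S}$ has norm at most $\lambda\in(0,1)$. Let $Y[k]$ be the largest such norm among the $\mathcal S$-components of all local and buffered errors.

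Refresh copies these components, and activation averages them, because $\mathcal S\subseteq\bar{\mathcal O}_i$. Also, $C_i$ vanishes on $\mathcal S$, and $\Pi e_i=z_i+Q_ie_i$. Therefore

$$Y[k+1]\le\lambda Y[k]+C(\|\xi[k]\|+\gamma^k).$$

Iterating, and using $\|e_i[k]\|\le C(Y[k]+\|\xi[k]\|+\gamma^k)$, proves (6). ∎

## Appendix II. Proof of Lemma 2

By monotone convergence, it suffices to prove $\mathbb EX_1<0$ at $a=0$. In that case $X_1\le0$ always. With positive probability, blocks $0,\dots,N-1$ are marked and $B,2B,\dots,NB$ are epochs of every agent in $\mathcal I$. On this event $\sigma_1=K$. We show that $\Gamma^0(0,K)<0$, following the equality-case argument of [1, App. III].

Suppose otherwise. By compactness, some admissible trajectory of norm at most one ends with $z_i[K]=v$ for some $i$, where $\|v\|=1$. Since $F$ is the identity and the Euclidean ball is strictly convex, an activation can output $v$ only if every vector it averages equals $v$. Thus

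$$J_t:=\{i\in\mathcal I:z_i[t]=v\}$$

can only shrink as $t$ increases.

Let $0\le m<N$ and $J_{(m+1)B}\ne\mathcal N$. Block $m$ contains a link $j\to i$ with $i\in J_{(m+1)B}$ and $j\notin J_{(m+1)B}$. The last copy sent along this link within the block is averaged by agent $i$ no later than time $(m+1)B$, so it equals $v$. As $v\ne0$, we have $j\in\mathcal I$ and $j\in J_{mB}$. Hence $|J_{mB}|>|J_{(m+1)B}|$.

It follows that $J_0=\mathcal N$. This is impossible if $\mathcal I\ne\mathcal N$. If $\mathcal I=\mathcal N$, it gives $v\in\bigcap_iU_i=\{0\}$, again a contradiction. ∎

## Appendix III. Proof of Lemma 3

Let $\Lambda:=(T+2)^C$ be the bound in (2). Put $\mathcal I':=\mathcal I\setminus\{i\}$ and $M:=M_{\mathcal I'}(T)$, and start with norm at most one at time $s$.

For $s\le r<t$, we have $z_i[r]=F^{r-s}z_i[s]$, so $\|z_i[r]\|\le\Lambda$. By linearity, until time $t-1$ the agents of $\mathcal I'$ follow the $\mathcal I'$-dynamics with an additive input caused by the messages of agent $i$. Each input is an $\mathcal I'$-configuration of norm at most $\Lambda$. By superposition, their configuration has norm at most $e^M(1+T\Lambda)$.

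Each vector in the buffer of agent $i$ is a power of $F$ applied to an initial vector or to an earlier $z_j$ with $j\in\mathcal I'$. The whole configuration thus has norm at most $\Lambda e^M(1+T\Lambda)$ at time $t-1$. The last step costs another factor of at most $\Lambda$. Taking logarithms proves the lemma. ∎

## Appendix IV. Proof of Lemma 4

Put $v(t):=\prod_{i\in\mathcal I}u_i(t)$ and $\delta_{\mathcal I}:=1-\sum_{i\in\mathcal I}(1-\beta_i)\ge\delta>0$. By (1), $v(t)\sim ct^{\delta_{\mathcal I}-1}(\log t)^{-r}$ for some integer $r\ge0$.

*Cycle length.* Decomposing according to the last regeneration time in $[0,T]$ gives

$$1=\sum_{t\le T,\ K\mid t}v(t)\,\mathbb P(\sigma_1>T-t)\ge\mathbb P(\sigma_1>T)\,T^{\delta_{\mathcal I}+o(1)}.$$

This proves the first assertion.

*Meeting estimate.* Let

$$\varrho(t):=\max_{i\in\mathcal I}\min(\mathcal R_i\cap(t,\infty)).$$

Let $\mathcal H_t$ be generated by the epochs of each $i\in\mathcal I$ up to and including its first epoch after $t$. Then $\varrho(t)$ is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the clocks restart independently at those first epochs.

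Suppose that $\varrho(t)-t\le R$, and let $Z$ count the regeneration times in $(t+2R,t+3R]$. Every time in this interval is at distance between $R$ and $3R$ from each restart. For large $R$, (1) gives

$$\mathbb E[Z\mid\mathcal H_t]\ge cRv(R).$$

Restarting at the first time counted by $Z$, as in [8, Lemma 4.3], gives

$$\mathbb E[Z\mid\mathcal H_t]\le\mathbb P(Z>0\mid\mathcal H_t)\sum_{h=0}^Rv(h)\le CRv(R)\,\mathbb P(Z>0\mid\mathcal H_t).$$

The last inequality uses $\delta_{\mathcal I}>0$. Small $R$ can be replaced by a fixed large multiple of $R$. Hence there are $c_0>0$ and an integer $C_0$ such that, for all $R\ge1$,

$$\mathbb P\big((t,t+C_0R]\text{ contains a regeneration time}\mid\mathcal H_t\big)\ge c_0\quad\text{on }\{\varrho(t)-t\le R\}.\tag{14}$$

Time is discrete, so (14) also holds at stopping times of $(\mathcal H_t)$.

*Counting pieces.* Fix $s$, and define $t_0:=s$ and $t_{j+1}:=\varrho(t_j)$. Each *round* $[t_j,t_{j+1}]$ is a piece, and so is any subinterval of a round.

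For $R\in\{1,2,4,\dots\}$, let $\zeta_1<\zeta_2<\cdots$ be the starting times of the rounds with length in $(R/2,R]$. They are stopping times, possibly infinite. Let $n_{s,R}$ count the finite $\zeta_l$ for which $(s,\zeta_l]$ contains no regeneration time.

Whenever $\zeta_l$ is finite, $\zeta_{l+2C_0}>\zeta_l+C_0R$. Applying (14) successively at $\zeta_1,\zeta_{1+2C_0},\dots$ yields

$$\mathbb P(n_{s,R}>2C_0m)\le(1-c_0)^m.$$

Any interval $[s,t]\subseteq[0,T]$ consists of complete rounds of length at most $T$ and at most one partial round. Consequently,

$$n_{\mathcal I}(T)\le1+\max_{s\le T}\sum_{R\le2T}n_{s,R}.$$

The sum has $O(\log T)$ terms. A union bound over the $O(T\log T)$ pairs $(s,R)$ shows that $n_{\mathcal I}$ is negligible. ∎

## Appendix V. Proof of Lemma 5

An agent of maximal age keeps that property until its next epoch. Hence $W(t)\to\infty$.

The age $D_i(t)$ is a Markov chain on $\{d\ge1:\mathbb P(\tau_i\ge d)>0\}$. It moves from $d$ to $1$ with probability $\mathbb P(\tau_i=d)/\mathbb P(\tau_i\ge d)$, and to $d+1$ otherwise. The first case occurs exactly when $t\in\mathcal R_i$.

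These chains are independent, irreducible, and aperiodic, so the vector of ages is irreducible. It starts at $\mathbf 1=(1,\dots,1)$ and has the invariant measure

$$\pi(\mathbf d)=\prod_i\mathbb P(\tau_i\ge d_i),\qquad\pi(\mathbf 1)=1.$$

The variable $V(t)$ counts visits to a finite set. If the chain is transient, $V$ is almost surely bounded and the lemma follows.

If the chain is recurrent, its excursions from $\mathbf 1$ are i.i.d., and the expected number of visits to $\mathbf d$ in one excursion is $\pi(\mathbf d)$ [12, Th. 1.7.6]. The increment of $V$ over an excursion thus has finite mean. The increment of $W$ has mean

$$\sum_i\sum_{m\ge1}\mathbb P(\tau_i=m)\prod_{j\ne i}\sum_{d=1}^m\mathbb P(\tau_j\ge d)=\mathbb E\sum_i\prod_{j\ne i}\min\{\tau_j,\tau_i\}.$$

The summand for which $\tau_i$ is largest equals $\tau_{(1)}\cdots\tau_{(N-1)}$, so this mean is infinite by (4).

If $t$ lies in excursion $m+1$, then $W(t)$ is at least the sum of $m$ increments of $W$, and $V(t)$ is at most the sum of $m+1$ increments of $V$. The strong law gives $W(t)/m\to\infty$ and $V(t)=O(m)$. ∎

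## Appendix VI. Proof of Proposition 1

*Part 1.* On the complete graph, all copies are overwritten in every step, so only the $z_i$ matter. By compactness, strict convexity, and $\bigcap_jU_j=\{0\}$,

$$\rho_*:=\max\Big\{\Big\|\frac1N\sum_jz_j\Big\|:z_j\in U_j,\ \|z_j\|\le1\Big\}<1.$$

At $\alpha=0$, any sequence of steps in which all agents are activated multiplies $\max_i\|z_i\|$ by at most $\rho_*$. By commutativity, the homogeneous transition from time $s$ to time $k$ is the transition at $\alpha=0$ followed by $\Phi_\alpha^{k-s}$ on each component. These transitions are uniformly bounded, and they tend to zero for each fixed $s$. The input in (5) is summable, so dominated convergence gives $z_i[k]\to0$. Hence $e_i[k]=z_i[k]+Q_ie_i[k]\to0$.

*Part 2.* We first show that $\mathbb EW(k)=O(\log k)$. For $1\le m\le t$,

$$\mathbb P(D_j(t)\le m)=\sum_{d=1}^mu_j(t-d)\,\mathbb P(\tau_j\ge d)\le C(m/t)^{1-\beta_j}.$$

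This is trivial if $\beta_j=1$ or $m>t/2$, and follows from (1) otherwise. Hence

$$\mathbb P\big((t,i)\text{ is critical}\big)\le C\sum_{m=1}^tu_i(t-m)\,\mathbb P(\tau_i=m)\,(m/t)^{\beta_i-\delta}.$$

If $\beta_i<1$, then since $\delta<0$, the right-hand side is at most

$$Ct^{\delta-\beta_i}\sum_{m=1}^t(t-m+1)^{\beta_i-1}m^{-\delta-1}\le C/t.$$

If $\beta_i=1$, then $\mathbb P(\tau_i\ge m)\le C/m$. Summation by parts gives $\sum_{m\le t}\mathbb P(\tau_i=m)m^{1-\delta}\le Ct^{-\delta}$, and $u_i\le1$ yields the same bound $C/t$. Summing over $t$ and $i$ proves $\mathbb EW(k)=O(\log k)$.

By Fatou's lemma, $w_*:=\liminf_kW(k)/\log k$ is almost surely finite. Permuting finitely many of the i.i.d. vectors $(\tau_{1,l},\dots,\tau_{N,l})$ changes only finitely many epochs and leaves $w_*$ unchanged. By the Hewitt–Savage zero–one law, $w_*$ is almost surely constant.

Choose an integer $r>1+w_*N\log(2N)$. Let $J$ be the $r\times r$ upper shift matrix and $v$ the last coordinate vector of $\mathbb R^r$. Take

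$$A=I_3\otimes J,\qquad C_i=(I_3-\mathbf a_i\mathbf a_i^\top)\otimes I_r,\qquad e_i[0]=\mathbf a_i\otimes v.$$

This plant is jointly observable, and $P_i=\mathbf a_i\mathbf a_i^\top\otimes I_r$ commutes with $A$. Its errors have the form

$$e_i[k]=\psi_i[k]\,\Phi_\alpha^k(\mathbf a_i\otimes v),$$

where $\psi_i>0$ changes only at the epochs of $i$. Since $\mathbf a_i^\top\mathbf a_j\ge1/2$, inequality (11) holds with $1/(2N)$ in place of $\kappa G(h)$.

Use the chain of Section IV-B. If a group runs from time $s$ to time $s'\ge1$, then $[s',s)$ contains an epoch of every agent. It therefore contains a critical time, namely the first epoch at or after $s'$ of an agent whose age at $s'$ is maximal. A chain starting no later than time $k$ thus has at most $W(k)+1$ groups. For large $k$, we obtain

$$\|e_i[k]\|\ge c\,k^{r-1}(2N)^{-N(W(k)+1)}.$$

The right-hand side tends to infinity along any subsequence on which $W(k)/\log k\to w_*$. ∎
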